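\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{A Short Convergence Proof for the Proximal Point Method\\
for a Class of Nonconvex Functions on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bento, Ferreira and Oliveira on the proximal point method for a maximum of functions with Lipschitz gradients on a Hadamard manifold. Uniqueness of the iterates, stationarity of their accumulation points and convergence to a minimizer are all deduced from one estimate of a difference quotient. The hypotheses are the original ones, and no subdifferential calculus is used.

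\medskip
\noindent{\bf Key words:} proximal point method, weak convexity, Hadamard manifolds.
\end{abstract}

\section{Introduction}

Many methods of optimization depend only on distances and geodesics, and so can be carried over from Euclidean space to Riemannian manifolds. One of them is the proximal point method of Martinet \cite{M70} and Rockafellar \cite{R76}. Given a Hadamard manifold $M$ with distance $d$, a function $f:M\to\mathbb{R}$ and the problem
\begin{equation}\label{eq:P}
\begin{array}{cl}
(P) & \min f(p)\\
    & \textnormal{s.t. } p\in M,
\end{array}
\end{equation}
the method takes a point $p^0\in M$ and positive parameters $\lambda_k$, and computes
\begin{equation}\label{eq:prox}
p^{k+1}:=\argmin_{p\in M}\left\{f(p)+\frac{\lambda_k}{2}d^2(p,p^k)\right\},\qquad k=0,1,\ldots.
\end{equation}
Ferreira and Oliveira \cite{FO02} proved its convergence for convex $f$, and Papa Quiroz and Oliveira \cite{PO12} treated quasiconvex $f$. In metric spaces of nonpositive curvature, Ba\v{c}\'ak \cite{B13} treated convex functions, and Khatibzadeh and Mohebbi \cite{KM16} functions that are both weakly convex and quasiconvex. These hypotheses concern the whole space. Following the Euclidean work of Kaplan and Tichatschke \cite{KT98}, Bento, Ferreira and Oliveira \cite{BFO15} considered instead a finite maximum of functions whose gradients are Lipschitz on a convex neighborhood of a level set. They showed that \eqref{eq:prox} is well defined and that its accumulation points are stationary. They also showed that it converges to a solution of \eqref{eq:P}, if there is one, when $f$ is convex below some level and its subgradients stay away from zero above that level.

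We know of two proofs of this theorem. The one in \cite{BFO15} uses the characterization of strong convexity by monotone vector fields, a formula for the subdifferential of a maximum, a sum rule for the generalized subdifferential, the equality of the generalized and convex subdifferentials, and a compactness argument for multipliers and active indices. For the last step it refers to the convex theory of \cite{FO02}. The one in \cite{BFO10}, which allows infinite families, replaces the formula for a maximum and the multipliers by the upper semicontinuity of the generalized directional derivative on the tangent bundle, and keeps the other tools.

Our purpose is to prove the full theorem without these tools. We bound from below the difference quotient of $f$ at a proximal point (Lemma~\ref{l:key}), and we observe that an accumulation point is a proximal point of itself (Lemma~\ref{l:acc}). The same estimate therefore serves for the iterates and for their limits, and no limit of subgradients is ever taken. Only textbook facts of Riemannian geometry are quoted.

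The ingredients have precedents, and our contribution is to show that they suffice. Item i of Lemma~\ref{l:key} is the familiar fact that proximal subgradients are generalized gradients, see \cite{CLSW98} and \cite[Corollary 3.1]{BFO10}. Item ii is the three-point inequality, see \cite{FO02} and \cite{B13} for convex functions and \cite[Chapter 4]{AGS08} for weakly convex ones. The passage to the limit in Lemma~\ref{l:acc} is that of Razaviyayn, Hong and Luo \cite[Theorem 1]{RHL13} in Euclidean space. It is also used, for convergent sequences, in \cite[Theorems 3.4 and 3.7]{KM16}, the work closest to ours in method. The idea of first entering the convex level set is from \cite{BFO15}, and the closing Fej\'er argument is as in \cite{FO02} and \cite{B13}.

Section~\ref{s:not} lists the geometric facts that we quote. Section~\ref{s:conv} shows that the objective function is weakly convex, and Section~\ref{s:dd} contains the basic estimate. The theorem is stated and proved in Section~\ref{s:main}. Section~\ref{s:final} explains why the proof covers infinite families as well.

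\subsection{Notation and terminology}\label{s:not}

Throughout, $M$ is a finite dimensional {\it Hadamard manifold}, that is, a complete, simply connected Riemannian manifold with nonpositive sectional curvature. Its closed bounded subsets are compact, and each $\exp_y:T_yM\to M$ is a diffeomorphism. The unique geodesic segment from $y$ to $z$ is
\[
\gamma_{yz}(t):=\exp_y\left(t\exp_y^{-1}z\right),\qquad t\in[0,1],
\]
and its speed is $\|\exp_y^{-1}z\|=d(y,z)$. Parallel transport along it is an isometry, denoted by $P_{yz}$. For $x,y,z\in M$, the function $d^2(\cdot,x)$ is smooth, with
\begin{equation}\label{eq:grad}
\grad\left(\tfrac12 d^2(\cdot,x)\right)(y)=-\exp_y^{-1}x,
\end{equation}
and the law of cosines holds in the form
\begin{equation}\label{eq:cos}
2\left\langle \exp_y^{-1}x,\exp_y^{-1}z\right\rangle\geq d^2(y,x)+d^2(y,z)-d^2(z,x).
\end{equation}
All of this is in \cite{S96}; see Proposition III.4.8 there for \eqref{eq:grad} and Proposition V.4.5 for \eqref{eq:cos}. We write $L_f(a):=\{p\in M: f(p)\leq a\}$ for the level sets of $f$.

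\section{Weak convexity in Hadamard manifolds}\label{s:conv}

In this section we isolate the property of a maximum on which the proof depends. A set $C\subset M$, open or not, is {\it convex} if it contains $\gamma_{yz}$ whenever $y,z\in C$.

\begin{definition}\label{d:weak}
Let $C\subset M$ be convex and $\mu\geq0$. We call $f:M\to\mathbb{R}$ $\mu$-weakly convex on $C$ if, for all $y,z\in C$, the function
\[
g(t):=f(\gamma_{yz}(t))+\frac{\mu}{2}\,t^2d^2(y,z)
\]
is convex on $[0,1]$. For $\mu=0$ this means that $f$ is convex on $C$.
\end{definition}

A vector field $X$ is {\it $L$-Lipschitz} on $\Omega$, where $L\geq0$, if $\|X(z)-P_{yz}X(y)\|\leq L\,d(y,z)$ for all $y,z\in\Omega$.

\begin{proposition}\label{p:weak}
If $f_1,\ldots,f_m$ have $L$-Lipschitz gradients on an open convex set $\Omega$, then $f=\max_i f_i$ is $L$-weakly convex on $\Omega$.
\end{proposition}

\begin{proof}
Take $y,z\in\Omega$ and put $\gamma=\gamma_{yz}$, $\ell=d(y,z)$. Since $\gamma'$ is parallel, for $0\leq s\leq t\leq1$ we have
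\begin{align*}
(f_i\circ\gamma)'(t)-(f_i\circ\gamma)'(s)
&=\left\langle \grad f_i(\gamma(t))-P_{\gamma(s)\gamma(t)}\grad f_i(\gamma(s)),\gamma'(t)\right\rangle\\
&\geq -L\ell^2(t-s).
\end{align*}
So each function $f_i(\gamma(t))+L\ell^2t^2/2$ has a nondecreasing derivative and is convex. Their maximum is then convex too.
\end{proof}

\section{Directional derivatives}\label{s:dd}

In this section we recall the notion of stationarity used in \cite{BFO15} and prove the basic estimate. Here $f:M\to\mathbb{R}$ is locally Lipschitz on an open set $\Omega$, as is any finite maximum of functions that are continuously differentiable on $\Omega$.

\begin{definition}
For $p\in\Omega$ and $v\in T_pM$, the generalized directional derivative and the generalized subdifferential of $f$ are
\begin{gather*}
f^\circ(p,v):=\limsup_{t\downarrow0,\ u\to p}\frac{f\big(\exp_u t(D\exp_p)_{\exp_p^{-1}u}v\big)-f(u)}{t},\\
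\partial^\circ f(p):=\left\{w\in T_pM: \langle w,v\rangle\leq f^\circ(p,v)\ \text{ for all } v\in T_pM\right\}.
\end{gather*}
The point $p$ is stationary if $0\in\partial^\circ f(p)$.
\end{definition}

We need just one property of $f^\circ$, which is obtained by taking $u=p$ in the upper limit:
\begin{equation}\label{eq:dini}
f^\circ(p,v)\geq\limsup_{t\downarrow0}\frac{f(\exp_p tv)-f(p)}{t}.
\end{equation}

\begin{lemma}\label{l:key}
Let $x\in M$ and $\lambda>0$, and suppose that $y\in\Omega$ minimizes $\psi:=f+(\lambda/2)d^2(\cdot,x)$ over $M$. Then:
\begin{itemize}
\item[i)] $\lambda\exp_y^{-1}x\in\partial^\circ f(y)$;
\item[ii)] if $f$ is $\mu$-weakly convex on a convex set $C$ containing $y$, then
\[
\psi(z)\geq\psi(y)+\frac{\lambda-\mu}{2}\,d^2(y,z),\qquad z\in C.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $v\in T_yM$ and $t>0$, the inequality $\psi(\exp_y tv)\geq\psi(y)$ reads
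\[
Q(t):=\frac{f(\exp_y tv)-f(y)}{t}\geq-\frac{\lambda}{2}\cdot\frac{d^2(\exp_y tv,x)-d^2(y,x)}{t}.
\]
Hence, by \eqref{eq:grad},
\begin{equation}\label{eq:Q}
\liminf_{t\downarrow0}Q(t)\geq\lambda\left\langle\exp_y^{-1}x,v\right\rangle.
\end{equation}
In view of \eqref{eq:dini}, this proves item i.

For item ii, take $v=\exp_y^{-1}z$ and let $g$ be the convex function in Definition~\ref{d:weak}. For $0<t\leq1$ we have $Q(t)\leq(g(t)-g(0))/t\leq g(1)-g(0)$. Thus \eqref{eq:Q} and \eqref{eq:cos} give
\[
f(z)-f(y)+\frac{\mu}{2}d^2(y,z)=g(1)-g(0)\geq\frac{\lambda}{2}\left(d^2(y,x)+d^2(y,z)-d^2(z,x)\right),
\]
which is the stated inequality.
\end{proof}

\section{Proximal Point Method for Nonconvex Problems}\label{s:main}

This section is devoted to the following result, which is Theorem 4.1 of \cite{BFO15}.

\begin{theorem}\label{t:main}
Let $\Omega\subset M$ be open and convex. For $i=1,\ldots,m$, let $f_i:M\to\mathbb{R}$ be continuous on the closure $\bar\Omega$ and continuously differentiable on $\Omega$, with $L_i$-Lipschitz gradient on $\Omega$. Put $f:=\max_i f_i$ and $L:=\max_i L_i$. Suppose that $q\in M$, $\bar\lambda>0$ and $\{\lambda_k\}$ satisfy
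\[
-\infty<\inf_M f<f(q),\qquad L_f(f(q))\subset\Omega,\qquad L<\lambda_k\leq\bar\lambda\quad(k=0,1,\ldots).
\]
Then, for every $p^0\in L_f(f(q))$, the method \eqref{eq:prox} is well defined, its iterates remain in $L_f(f(q))$, and exactly one of the following occurs:
\begin{itemize}
\item[i)] $p^{k+1}=p^k$ for some $k$, and any such $p^k$ is a stationary point of $f$;
\item[ii)] $p^{k+1}\neq p^k$ for all $k$, and every accumulation point of $\{p^k\}$ is a stationary point of $f$.
\end{itemize}
Suppose further that, for some $c\in(\inf_M f,\,f(q))$ and $\delta>0$:
\begin{itemize}
\item[{\bf h1)}] the set $U^*$ of minimizers of $f$ on $M$ is nonempty;
\item[{\bf h2)}] $L_f(c)$ is a convex set on which $f$ is convex;
\item[{\bf h3)}] $\|w\|>\delta$ whenever $p\in L_f(f(q))\setminus L_f(c)$ and $w\in\partial^\circ f(p)$.
\end{itemize}
Then $\{p^k\}$ converges to a point of $U^*$.
\end{theorem}

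\begin{remark}
We let the recursion run for all $k$, even in case i. If it is stopped when $p^{k+1}=p^k$, the last assertion says that $p^k\in U^*$. This reading is covered as well: redefine $\lambda_j:=\lambda_k$ for $j>k$, so that $p^j=p^k$ for all $j\geq k$.
\end{remark}

The proof uses two lemmas, in which the hypotheses of the theorem other than {\bf h1}, {\bf h2} and {\bf h3} are in force. We write $\psi_k:=f+(\lambda_k/2)d^2(\cdot,p^k)$.

\begin{lemma}\label{l:well}
If $p^k\in L_f(f(q))$, then $\psi_k$ has exactly one minimizer $p^{k+1}$ on $M$. It lies in $L_f(f(q))$ and satisfies
\begin{equation}\label{eq:desc}
f(p^{k+1})+\frac{\lambda_k}{2}d^2(p^{k+1},p^k)\leq f(p^k).
\end{equation}
\end{lemma}

\begin{proof}
The set $K:=\{p\in M:\psi_k(p)\leq f(p^k)\}$ contains $p^k$, and $K\subset L_f(f(q))\subset\Omega$. It is closed because $\psi_k$ is continuous on $\bar\Omega$, and bounded because $f$ is bounded below. So $K$ is compact, $\psi_k$ attains its minimum over $M$, and all its minimizers lie in $K$, which gives \eqref{eq:desc}. If $y$ and $z$ are minimizers, then Proposition~\ref{p:weak} and Lemma~\ref{l:key}~ii, with $C=\Omega$ and $\mu=L$, yield $(\lambda_k-L)d^2(y,z)\leq0$. Hence $y=z$.
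\end{proof}

By induction, $\{p^k\}$ is well defined and contained in $L_f(f(q))$, and $\{f(p^k)\}$ is nonincreasing.

\begin{lemma}\label{l:acc}
Let $\bar p$ be an accumulation point of $\{p^k\}$. Then $f(\bar p)\leq f(p^k)$ for all $k$, so that $\bar p\in\Omega$, and $\bar p$ minimizes $f+(\bar\lambda/2)d^2(\cdot,\bar p)$ over $M$.
\end{lemma}

\begin{proof}
The first claim holds because $\{f(p^k)\}$ is nonincreasing and $f$ is continuous on $\bar\Omega$. Consequently, for all $z\in M$ and all $k$,
\[
f(\bar p)\leq f(p^{k+1})\leq\psi_k(p^{k+1})\leq\psi_k(z)\leq f(z)+\frac{\bar\lambda}{2}d^2(z,p^k).
\]
Letting $p^k\to\bar p$ along a subsequence, we obtain $f(\bar p)\leq f(z)+(\bar\lambda/2)d^2(z,\bar p)$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t:main}}

\begin{proof}
We have seen that $\{p^k\}$ is well defined and remains in $L_f(f(q))$. If $p^{k+1}=p^k$, then Lemma~\ref{l:key}~i with $x=y=p^k$ gives $0\in\partial^\circ f(p^k)$. If $\bar p$ is an accumulation point, then by Lemma~\ref{l:acc} the same item applies with $x=y=\bar p$ and $\lambda=\bar\lambda$, and gives $0\in\partial^\circ f(\bar p)$. This proves the first part.

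Now assume {\bf h1}, {\bf h2} and {\bf h3}. Whenever $f(p^{k+1})>c$, Lemma~\ref{l:key}~i and {\bf h3} give $\lambda_k d(p^{k+1},p^k)>\delta$, and then \eqref{eq:desc} gives
\[
f(p^k)-f(p^{k+1})>\frac{\delta^2}{2\lambda_k}\geq\frac{\delta^2}{2\bar\lambda}.
\]
As $f$ is bounded below, there is $k_0$ such that $p^k\in L_f(c)$ for all $k\geq k_0$.

By {\bf h2}, Lemma~\ref{l:key}~ii now applies with $C=L_f(c)$ and $\mu=0$. For $z\in U^*$ and $k\geq k_0$ it implies
\[
f(z)+\frac{\lambda_k}{2}d^2(p^k,z)\geq f(p^{k+1})+\frac{\lambda_k}{2}d^2(p^{k+1},z).
\]
Since $f(z)\leq f(p^{k+1})$, it follows that
\begin{equation}\label{eq:fejer}
d(p^{k+1},z)\leq d(p^k,z),\qquad z\in U^*,\quad k\geq k_0.
\end{equation}
By {\bf h1}, the sequence is therefore bounded and has an accumulation point $\bar p$. Lemma~\ref{l:acc} shows that $\bar p\in L_f(c)$ and that Lemma~\ref{l:key}~ii also applies with $x=y=\bar p$ and $\lambda=\bar\lambda$. The quadratic terms then cancel, leaving $f(z)\geq f(\bar p)$ for $z\in U^*$. Thus $\bar p\in U^*$. By \eqref{eq:fejer}, the distances $d(p^k,\bar p)$ are nonincreasing for $k\geq k_0$, and they tend to $0$ along a subsequence. Hence $p^k\to\bar p$.
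\end{proof}

\section{Final Remarks}\label{s:final}

The finiteness of the family $\{f_i\}$ plays no real part above. The proof of Proposition~\ref{p:weak} applies to any real-valued supremum of functions whose gradients have a common Lipschitz constant $L$. Continuity on $\bar\Omega$ was used only in Lemmas~\ref{l:well} and \ref{l:acc}, where lower semicontinuity suffices, and a supremum of continuous functions is lower semicontinuous. The local Lipschitz property makes $f^\circ$ finite but enters no estimate. Hence the same proof gives Theorem~\ref{t:main} for such suprema, and in particular for the compact families of \cite[Theorem 4.1]{BFO10}.

\end{document}
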